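# AN EQUIVALENCE THEOREM FOR THE KERNEL REGRESSION ESTIMATE UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ diffusing particles on a finite time interval, whose drifts are Lipschitz functions of the kernel regression estimate computed from the particles themselves. The kernel is regular, the coefficients are measurable with linear growth, and the initial data are sub-Gaussian. The regressor need not have a density. We show that convergence of the estimate in probability, exponential convergence, and propagation of chaos in entropy or in total variation, each required for all such models, are equivalent to $h\to0$, $nh^d\to\infty$. For bounded responses, the risk equals the risk for independent data up to a constant factor and the usual variance term. For kernels with compact support, convergence can fail under tail conditions slightly weaker than sub-Gaussian.

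*AMS Subject Classification:* Primary 62G08; secondary 60K35, 65C35.

*Key words and phrases:* Kernel estimate; universal consistency; conditional McKean–Vlasov equation; propagation of chaos; relative entropy.

## 1. Introduction

Let $\omega=(\xi,Z)$, where the initial datum $\xi$ has a given law on a Polish space, and $Z$ is a continuous $R^\ell$-valued path on $[0,T]$ with $Z_0=0$. Let $\mathcal F_t$ be generated by $\xi$ and $(Z_s)_{s\le t}$. The regressor $X_t(\omega)\in R^d$ and the response $Y_t(\omega)\in R^q$ are progressively measurable. We study the conditional McKean–Vlasov equation

$$dZ_t=\beta\bigl(t,\omega,m(t,X_t)\bigr)\,dt+dW_t,\qquad m(t,x)=E(Y_t\mid X_t=x),\tag{1}$$

where $W$ is a Brownian motion. To simulate (1), one takes $n$ particles $\omega^i=(\xi^i,Z^i)$ with independent initial data and independent noises, and solves

$$dZ^i_t=\beta\bigl(t,\omega^i,m_n(t,X^i_t)\bigr)\,dt+dW^i_t,\qquad
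m_n(t,x)=\frac{\sum_j Y^j_tK_h(x-X^j_t)}{\sum_jK_h(x-X^j_t)}.\tag{2}$$

Here $m_n$ is the *kernel estimate* of Nadaraya (1964) and Watson (1964), $K_h(x)=K(x/h)$, and the bandwidth $h>0$ depends on $n$. The estimate thus steers the data from which it is computed.

In the adaptive biasing force method of molecular dynamics, $X_t$ is a reaction coordinate and $Y_t$ is a force. Another example is the kinetic equation with local alignment,

$$dX_t=U_t\,dt,\qquad dU_t=\bigl(E(U_t\mid X_t)-U_t\bigr)\,dt+dW_t.\tag{3}$$

Here $\xi=(X_0,U_0)$ and $Y_t=U_t=U_0+Z_t$, and (2) is the flocking model of Motsch and Tadmor (2011) with noise and with range $h$.

For independent data, the theory of $m_n$ is distribution-free. Following Stone (1977), Devroye and Wagner (1980) and Spiegelman and Sacks (1980) proved its universal consistency. Devroye and Krzyżak (1989) showed that, for bounded responses, weak, strong and exponential universal consistency in $L_1$ are each equivalent to

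$$h\to0,\qquad nh^d\to\infty.\tag{4}$$

Much less is known for (2). Its coefficients become singular as $h\to0$, and coupling arguments lose a factor that is exponential in a power of $1/h$. Bossy, Jabir and Talay (2011) treat kinetic models with bounded interaction by letting first $n\to\infty$ and then $h\to0$. Karper, Mellet and Trivisa (2014) study the second of these limits for equations like (3). The error bound of Jourdain, Lelièvre and Roux (2010) for the biasing force method allows $h$ to decrease at a logarithmic speed. The closest work is that of Arnese (2025). He obtains a rate in total variation for a regularized kernel estimate, by combining the relative entropy method of Jabin and Wang (2018) with regularity estimates for the density of the solution.

We show that (4) is the exact condition under feedback as well. The denominator of $m_n$ is not regularized. Nothing is assumed about the law of $X_t$ or the smoothness of $m$, and the noise need not act on $X_t$.

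As in Devroye and Krzyżak (1989), a Borel kernel is called *regular* if, for some $B>0$ and some open ball $S_r$ of radius $r$ about the origin,

$$K\ge B\,I_{S_r},\qquad \int K^*(x)\,dx<\infty,\qquad\text{where } K^*(x)=\sup_{y\in x+S_r}K(y).$$

A *model* consists of the law of $\xi$ and progressively measurable $X,Y,\beta$ such that, for a constant $L>0$ and a finite Borel function $A$,

$$|\beta(t,\omega,y)-\beta(t,\omega,y')|\le L|y-y'|,\qquad
|\beta(t,\omega,0)|+|Y_t(\omega)|\le A(\xi)+L\sup_{s\le t}|Z_s|,\tag{5}$$

$$E\exp\bigl(cA(\xi)^2\bigr)<\infty\quad\text{for some }c>0.\tag{6}$$

A *solution* of (1) is a law of $\omega$ under which $\xi$ has the given law, $\int_0^TE|Y_t|^2dt<\infty$, and $W$ is an $\mathcal F_t$-Brownian motion. Every model has exactly one solution $P$ (Lemma 6). The system (2) has a unique law $Q_n$, which we compare with the product law $P^n$. We write $H$ for relative entropy, and measure the error by

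$$J_n=\frac1n\sum_{i=1}^n\int_0^T|m_n(t,X^i_t)-m(t,X^i_t)|^2\,dt.$$

**Theorem 1** (The main result). *For a regular kernel on $R^d$ and a sequence of bandwidths, the following are equivalent.*

(A) *For every model and every $\varepsilon>0$, there is a $c>0$ such that $Q_n(J_n>\varepsilon)\le e^{-cn}$ for all large $n$.*

(B) *For every model, $J_n\to0$ in $Q_n$-probability.*

(C) *For every model, $H(Q_n\mid P^n)=o(n)$.*

(D) *For every model and every $k$, the law of $(\omega^1,\dots,\omega^k)$ under $Q_n$ tends to $P^k$ in total variation.*

(E) *$h\to0$ and $nh^d\to\infty$.*

*Under* (E), *any sequence of events whose $P^n$-probabilities are exponentially small in $n$ also has exponentially small $Q_n$-probabilities.*

For bounded responses there is a comparison for each $n$ and $h$. Put

$$w_{ij}=\frac{K_h(X^i_t-X^j_t)}{\sum_lK_h(X^i_t-X^l_t)},\qquad
R_n=E_{P^n}J_n,\qquad V_n=\frac1n\int_0^TE_{P^n}\sum_{i,j}w_{ij}^2\,dt.$$

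Thus $R_n$ is the risk for independent data, and $V_n$ is the usual variance term. If $h\le1$ and $X_t$ stays in a fixed bounded set, then $V_n=O(1/(nh^d))$.

**Theorem 2** (The cost of feedback). *Let $K$ be regular, and consider a model with $|Y_t|\le M$. There is a constant $C$, depending only on $K,L,M,T$, such that for all $n$, $h$ and $u>0$,*

$$E_{Q_n}J_n\le C(R_n+V_n),\qquad R_n\le C(E_{Q_n}J_n+V_n),$$

$$H(Q_n\mid P^n)\le Cn(R_n+V_n),\qquad Q_n\bigl(J_n>C(R_n+V_n+u/n)\bigr)\le e^{-u}.$$

*If also $E_P(|Y_t-m(t,X_t)|^2\mid X_t)\ge v>0$ for almost all $t$, then $E_{Q_n}J_n/R_n$ lies between two positive constants that depend only on $K,L,M,T,v$.*

When the noise acts on all coordinates, this yields a polynomial rate from assumptions on the data of the problem alone.

**Corollary.** *Let $K$ be regular with compact support. Consider a model in which $\xi$ is a sub-Gaussian vector in $R^\ell$, $\xi+Z_t=(X_t,X'_t)$, and $\beta(\cdot,\cdot,0)$ is bounded. Let $Y_t=y(t,X_t,X'_t)$, where $y$ is bounded, Borel, and uniformly Lipschitz in its second argument. Then, for $n\ge2$ and $h\le1/2$,*

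$$E_{Q_n}J_n+\frac1nH(Q_n\mid P^n)\le C\Bigl(h^2\log\frac1h+\frac{(\log n)^{d/2}}{nh^d}\Bigr),$$

*where $C$ depends only on $K$ and the model.*

With $h=n^{-1/(d+2)}$, the distance in (D) is therefore $O(\sqrt k\,n^{-1/(d+2)})$ up to a power of $\log n$. The initial law may be singular.

The exponent 2 in (6) cannot be lowered.

**Theorem 3** (Heavier tails). *There are coefficients satisfying* (5), *with $\beta(t,\omega,y)=y$, $|Y_t|\le A(\xi)$ and $E\exp(A(\xi)^\alpha)<\infty$ for every $0<\alpha<2$, that have the following property. Equation* (1) *has a solution, but for every regular kernel with compact support and every sequence $h\to0$, the conclusions of* (A)–(D) *all fail, whichever solution is taken as $P$.*

**Remark 1** (Local alignment). Theorem 1 derives (3) from the noisy Motsch–Tadmor system in the whole range (4). The only requirement on the initial law is that $U_0$ be sub-Gaussian.

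**Remark 2** (The $L_1$ error). Let $Y_t$ be bounded and let $\mu_t$ be the law of $X_t$ under $P$. By the last assertion of Theorem 1, the exponential bound of Devroye and Krzyżak (1989) for $\int|m_n(t,x)-m(t,x)|\,\mu_t(dx)$ remains true under feedback.

**Remark 3** (Scope). The drift may depend on finitely many regression functions with different regressors. The sufficiency of (4) and the upper bounds are then proved by adding the inequalities below over the regressions. We do not treat infinite horizons. Nor do we treat feedback through the diffusion coefficient, for which see Mustapha (2024) and Friz, Jourdain, Wagenhofer and Zhou (2025).

## 2. Proof of Theorems 1 and 2

The lemmas used here are proved in Sections 3 and 4. We write $H_t$ for relative entropy on the $\sigma$-field of the past at time $t$. We often use the variational inequality

$$E_Qg\le H(Q\mid P)+\log E_Pe^g,\tag{7}$$

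valid for $g$ bounded below. The constants $c,C$ may change from line to line.

**Necessity of (E).** Statement (A) implies (B). By exchangeability and the superadditivity of entropy, the first $k$ particles have entropy at most $H(Q_n\mid P^n)/\lfloor n/k\rfloor$ relative to $P^k$. So (C) implies (D), by Pinsker's inequality.

Take $q=\ell=1$, $\beta=y$, and $(X_t,Y_t)=\xi=(X,Y)$ with $|Y|\le1$. Then $Z_T^1=Tm_n(X^1)+W^1_T$. By uniform integrability, either (B) or (D) gives

$$E\bigl[g(\xi^1)\bigl(m_n(X^1)-m(X^1)\bigr)\bigr]\to0\tag{8}$$

for every bounded Borel $g$.

First let $X$ be uniform on $[0,1]^d$, let $Y$ be an independent symmetric sign, and let $g=Y$. By Jensen's inequality, the left side of (8) is

$$Ew_{11}\ge\frac{K(0)}{K(0)+nh^d\int K}.$$

Hence $nh^d\to\infty$.

Next suppose that $h\ge h_0>0$ along a subsequence. Let $X$ be uniform on $\{0,x_0\}$, where $0<|x_0|<rh_0$. Take $Y=I_{[X=x_0]}$ and $g=1-Y$. Along the subsequence, the left side of (8) is at least $(n-1)B/(4n\sup K)$, a contradiction. Thus (B) and (D) each imply (E).

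**Sufficiency of (E).** Put

$$S_t=\sum_i|m_n(t,X^i_t)-m(t,X^i_t)|^2,\qquad F_t=\sum_{i,j}w_{ij}^2.$$

The main step is Lemma 2. If $|Y_t|\le M$, it gives, for *every* law $Q$ of the particles and every $0<\varepsilon\le1$,

$$|E_QS_t-E_{P^n}S_t|\le\varepsilon E_{P^n}(S_t+M^2F_t)+\frac{C_KM^2}{\varepsilon}H_t(Q\mid P^n).\tag{9}$$

The constant $C_K$ depends only on $K$. It matters that (9) is linear in the entropy. Bounded differences would give a term of order $\sqrt{nH_t}$, and the resulting differential inequality $x'\le C\sqrt x$ does not keep $x$ near zero.

In the other direction, let $D$ be an event with $Q_n(D)\ge e^{-u}$, and let $Q=Q_n(\cdot\mid D)$. Lemma 4 and (5) give

$$H_t(Q\mid P^n)\le2u+L^2\int_0^tE_QS_s\,ds.\tag{10}$$

To handle unbounded responses, let $Y^M_t=Y_tI_{[|Y_t|\le M]}$ for $M\ge1$. By Lemma 6,

$$\sup_tE_P\exp(2c|Y_t|^2)\le C.\tag{11}$$

Let $\Theta$ denote either $|Y_t-Y^M_t|$ or $E_P(|Y_t-Y_t^M|\mid X_t)$. By (11) and Jensen's inequality, $E_Pe^{c\Theta^2}\le1+Ce^{-cM^2}$. So (7) gives, for every $Q$,

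$$E_Q\sum_i\Theta(\omega^i)^2\le C\bigl(H_t(Q\mid P^n)+ne^{-cM^2}\bigr).\tag{12}$$

Define $S^M_t$ like $S_t$, but for the response $Y^M_t$ and its regression function under $P$. The matrix $(w_{ij})$ has row sums 1 and column sums at most a constant $\varrho$ (Lemma 1). Hence $\sum_i|\sum_jw_{ij}z_j|^2\le\varrho\sum_j|z_j|^2$ for all $z_1,\dots,z_n$. We split $Y_t$ into $Y^M_t$ and $Y_t-Y^M_t$, and apply (9) with $\varepsilon=1$ to the first part and (12) to the second. This yields

$$E_QS_t\le6E_{P^n}(S^M_t+M^2F_t)+C\bigl(M^2H_t(Q\mid P^n)+ne^{-cM^2}\bigr),\tag{13}$$

with $c,C$ independent of $M,n,h$. For fixed $M$, the time integral of the first term on the right is $o(n)$, by Lemma 3 and dominated convergence.

Now let $D_n$ be events with $u_n=-\log Q_n(D_n)=o(n)$, possibly along a subsequence, and put $Q'_n=Q_n(\cdot\mid D_n)$. We claim that

$$E_{Q'_n}J_n\to0,\qquad H(Q'_n\mid P^n)=o(n).\tag{14}$$

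Suppose first that, for each $n$, $J_n$ is bounded on $D_n$. Then

$$x_n(t)=\frac1n\Bigl(2u_n+L^2\int_0^tE_{Q'_n}S_s\,ds\Bigr)$$

is finite, and $x_n(0)\to0$. By (10) and (13), for every $M\ge1$ and uniformly in $s\le t$,

$$x_n(t)\le x_n(s)+C\int_s^t\bigl(M^2x_n(\tau)+e^{-cM^2}\bigr)d\tau+o(1).\tag{15}$$

Lemma 5 shows that $x_n(T)\to0$, which proves (14) in this case.

In general, $J_n$ is finite $Q_n$-almost surely, because $Q_n$ and $P^n$ are equivalent (Section 4). By monotone convergence, we can choose $k_n$ such that $\tilde D_n=D_n\cap\{J_n\le k_n\}$ satisfies

$$Q_n(\tilde D_n)\ge\tfrac12Q_n(D_n),\qquad E_{Q_n}(J_n\mid\tilde D_n)\ge\min\bigl(1,\tfrac12E_{Q'_n}J_n\bigr).$$

The first case, applied to $\tilde D_n$, gives $E_{Q'_n}J_n\to0$. The second half of (14) then follows from (10).

Taking for $D_n$ the whole space gives (C). If (A) failed, we could take $D_n=\{J_n>\varepsilon\}$ along a subsequence, contradicting (14). Finally, $H(Q'_n\mid P^n)\ge-\log P^n(D_n)$, so (14) also gives the last assertion of Theorem 1. □

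**Proof of Theorem 2.** Let $Q=Q_n(\cdot\mid D)$ with $Q_n(D)\ge e^{-u}$, and put $x(t)=\int_0^tE_QS_s\,ds$. By (9) and (10),

$$x(t)\le2n(R_n+M^2V_n)+C_KM^2\int_0^t\bigl(2u+L^2x(s)\bigr)ds.$$

Gronwall's inequality gives $E_QJ_n\le C(R_n+V_n+u/n)$. The case $u=0$ proves the upper bound for $E_{Q_n}J_n$ and, by (10), the entropy bound. The event $D=\{J_n>C(R_n+V_n+u/n)\}$ cannot have probability $e^{-u}$ or more, which proves the tail bound.

With $Q=Q_n$, the other side of (9) gives

$$(1-\varepsilon)R_n\le\varepsilon M^2V_n+\bigl(1+C_KM^2L^2T/\varepsilon\bigr)E_{Q_n}J_n.$$

Take $\varepsilon=1/2$ to get the bound for $R_n$. Under the variance condition, (17) below shows that $V_n\le R_n/v$. The choice $\varepsilon=1/(2+2M^2/v)$ then proves the last assertion. □

## 3. An entropy inequality for the kernel estimate

Time plays no role in this section. For points $x_1,\dots,x_n$ in $R^d$, let $w_{ij}=K_h(x_i-x_j)/\sum_lK_h(x_i-x_l)$. A regular kernel is bounded, and we put $\kappa=\sup K/B$. Partition $R^d$ into half-open cubes of diameter $rh$.

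The first two bounds below are the covering lemma of Devroye and Krzyżak (1989), applied to an empirical measure. We include the proof because we need uniformity in the points.

**Lemma 1.** *Let $K$ be regular. There are a constant $\varrho\ge1$ and a function $\gamma$ with $\gamma(z)\to0$ as $z\to\infty$, both depending only on $K$, such that for all points, all $j$ and all $h,\delta>0$,*

$$\sum_iw_{ij}\le\varrho,\qquad\sum_iw_{ij}I_{[|x_i-x_j|>\delta]}\le\gamma(\delta/h).$$

*Moreover, $(1-w_{ij})^{-1}\le1+\kappa$ for $i\ne j$, and $\sum_{i,j}w_{ij}^2$ is at most $\kappa$ times the number of occupied cubes.*

**Proof.** If $x_i$ lies in a cube $\mathcal C$ that contains $N$ points, then the denominator of $w_{ij}$ is at least $BN$. Hence

$$\sum_{i:\,x_i\in\mathcal C}w_{ij}\le\frac1B\sup_{x\in\mathcal C}K_h(x-x_j)\le\frac{(\sqrt d/r)^d}{B}\int_{(\mathcal C-x_j)/h}K^*(z)\,dz.$$

Summing over the cubes gives the first bound. For the second, only the region $|z|>\delta/h-r$ contributes to the integrals.

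We also have $\sum_jw_{ij}^2\le\max_jw_{ij}\le\kappa/N$, and summing over $i$ gives the last claim. Finally, $w_{ij}\le\kappa w_{ii}\le\kappa(1-w_{ij})$ for $i\neq j$. □

Let $\pi$ be a law of $(X,Y)$ with $|Y|\le M$ and regression function $m$. For data $(x_i,y_i)_{i\le n}$ with $|y_i|\le M$, put

$$e_i=\sum_jw_{ij}y_j-m(x_i),\qquad S=\sum_i|e_i|^2,\qquad F_i=\sum_jw_{ij}^2,\qquad F=\sum_iF_i.$$

In Lemmas 2 and 3, $E$ denotes expectation under $\pi^n$.

**Lemma 2.** *Let $K$ be regular. There is a constant $C_K$, depending only on $K$, such that for all such $\pi$, all $n$ and $h$, every joint law $Q$ of the data and every $0<\varepsilon\le1$,*

$$|E_QS-ES|\le\varepsilon E(S+M^2F)+\frac{C_KM^2}{\varepsilon}H(Q\mid\pi^n).$$

**Proof.** By scaling, assume that $M=1$, so that $|e_i|\le2$. A superscript $(j)$ marks a quantity computed without observation $j$.

For $i\ne j$, the estimate at $x_i$ is a convex combination of $y_j$, with weight $w_{ij}$, and of the estimate computed without $j$. So $|e_i-e_i^{(j)}|\le2w_{ij}$, and

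$$|S-S^{(j)}|\le|e_j|^2+4\sum_iw_{ij}|e_i|+4\sum_iw_{ij}^2\le4+12\varrho.$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_j|e_j|^4\le4S,\qquad\sum_j\Bigl(\sum_iw_{ij}|e_i|\Bigr)^2\le\varrho S,\qquad\sum_j\Bigl(\sum_iw_{ij}^2\Bigr)^2\le\varrho F.$$

Therefore $\sum_j(S-S^{(j)})^2\le60\varrho(S+F)$.

Next, $F_i^{(j)}=(F_i-w_{ij}^2)/(1-w_{ij})^2$ for $i\neq j$, so that

$$|F-F^{(j)}|\le F_j+(1+\kappa)^2\sum_i(2w_{ij}F_i+w_{ij}^2).$$

The right side is at most $1+3(1+\kappa)^2\varrho$, and its sum over $j$ is $(1+3(1+\kappa)^2)F$. Consequently, there is an $a=a(K)$ such that both $G=F$ and $G=S+F$ satisfy

$$|G-G^{(j)}|\le a,\qquad\sum_j(G-G^{(j)})^2\le aG.\tag{16}$$

We now use the standard argument for self-bounding functions. Let $G$ be a bounded function of independent variables, and let $G^{(j)}$ be a bounded function that does not involve the $j$-th variable. The modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart (2013), Theorem 6.6) states that, for all real $\lambda$,

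$$\lambda E(Ge^{\lambda G})-Ee^{\lambda G}\log Ee^{\lambda G}\le\sum_jE\bigl[e^{\lambda G}\phi\bigl(-\lambda(G-G^{(j)})\bigr)\bigr],$$

where $\phi(z)=e^z-z-1$.

Put $\psi(\lambda)=\log Ee^{\lambda G}$. Since $\phi(z)\le z^2$ for $|z|\le1$, (16) gives $(\psi/\lambda)'\le a\psi'$ for $0<|\lambda|<1/a$. Integrating between $0$ and $\lambda$, we obtain, for either sign of $\lambda$,

$$\psi(\lambda)\le\frac{\lambda EG}{1-a\lambda}.$$

By (7), $\lambda(E_QG-EG)\le H(Q\mid\pi^n)+2a\lambda^2EG$ for $|\lambda|\le1/(2a)$. The choices $\lambda=\pm\varepsilon/(4a)$ give

$$|E_QG-EG|\le\frac\varepsilon2EG+\frac{4a}\varepsilon H(Q\mid\pi^n).$$

Since $S=(S+F)-F$, the lemma holds with $C_K=8a$. □

## 4. Technical lemmas

The first lemma is the classical consistency argument for independent data, evaluated at the sample points.

**Lemma 3.** *In the setting of Lemma 2, fix $\pi$ and assume* (4). *Then $EF=o(n)$ and $ES=o(n)$.*

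**Proof.** Conditioning on the regressors gives

$$ES=E\sum_{i,j}w_{ij}^2|Y_j-m(X_j)|^2+E\sum_i\Bigl|\sum_jw_{ij}\bigl(m(X_j)-m(X_i)\bigr)\Bigr|^2.\tag{17}$$

The first term is at most $M^2EF$. By Lemma 1, for every $z>0$,

$$EF\le C(1+z/h)^d+\kappa n\,\pi(|X|>z).\tag{18}$$

Hence $EF=o(n)$.

The second term of (17) is at most $E\sum_{i,j}w_{ij}|m(X_j)-m(X_i)|^2$. Choose a bounded, uniformly continuous $g$ with $E|m(X)-g(X)|^2\le\eta$. By Lemma 1, the second term is then at most

$$3n\Bigl((1+\varrho)\eta+\sup_{|x-x'|\le\delta}|g(x)-g(x')|^2+4\|g\|_\infty^2\gamma(\delta/h)\Bigr).$$

Divide by $n$, and let $n\to\infty$, $\delta\to0$ and $\eta\to0$ in this order. □

Let $P_0$ be the law under which $Z$ is a Brownian motion independent of $\xi$. Let $b$ be progressively measurable. We say that a law *has drift* $b$ if, under it, $\xi$ has the given law, $\int_0^T|b_t|^2dt<\infty$ almost surely, and $Z-\int b\,dt$ is an $\mathcal F_t$-Brownian motion. We use two forms of Girsanov's theorem (Liptser and Shiryaev (2001), Chapter 7; Karatzas and Shreve (1991), Corollary 3.5.16 and Section 5.3).

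- A law with drift $b$ is absolutely continuous with respect to $P_0$. Almost surely under that law, its density on $\mathcal F_t$ is $\exp(\int_0^tb\,dZ-\frac12\int_0^t|b|^2ds)$.
- If $|b_t|\le C(\xi)(1+\sup_{s\le t}|Z_s|)$ with $C(\xi)$ finite, then exactly one law has drift $b$, and it is equivalent to $P_0$.

Both facts apply to $n$ particles. Since $|m_n(t,X_t^i)|\le\max_j|Y^j_t|$, condition (5) ensures that $Q_n$ exists, is unique, and is equivalent to $P_0^n$.

**Lemma 4.** *Let $\Pi$ and $\Pi'$ have drifts $b$ and $b'$, and let $\Pi$ be equivalent to $P_0$. If $\Pi'(D)\ge e^{-u}$ and $Q=\Pi'(\cdot\mid D)$, then*

$$H_t(Q\mid\Pi)\le2u+E_Q\int_0^t|b'_s-b_s|^2ds.$$

**Proof.** Put $N=\int(b'-b)\cdot(dZ-b'\,dt)$, a continuous local martingale under $\Pi'$. On $\mathcal F_t$ we have $d\Pi'/d\Pi=\exp(N_t+\frac12\langle N\rangle_t)$, $\Pi'$-almost surely, and $dQ/d\Pi'\le e^u$. Thus

$$H_t(Q\mid\Pi)\le u+E_Q\bigl(N_t-\tfrac12\langle N\rangle_t\bigr)+E_Q\langle N\rangle_t.$$

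Since $E_{\Pi'}\exp(N_t-\frac12\langle N\rangle_t)\le1$, Jensen's inequality bounds the middle term by $u$. □

The next lemma is a form of the classical Osgood argument.

**Lemma 5.** *Let $x_n$ be continuous nonnegative functions on $[0,T]$ with $x_n(0)\to0$. Suppose that, for every $M\ge1$,* (15) *holds for large $n$, uniformly in $s\le t$, with $c,C>0$ independent of $M$ and $n$. Then $x_n(T)\to0$.*

**Proof.** Suppose that $x_n(s)\to0$ and $0\le t-s\le c/(2C)$. Gronwall's inequality gives

$$\limsup_nx_n(t)\le CTe^{-cM^2}e^{CM^2(t-s)}\le CTe^{-cM^2/2}.$$

Since $M$ is arbitrary, $x_n(t)\to0$. Finitely many such steps reach $T$. □

Entropy arguments for the uniqueness of solutions of conditional equations are known; see for example Lacker, Ramanan and Wu (2023). We need the following version.

**Lemma 6.** *Every model has exactly one solution $P$. It is equivalent to $P_0$ and satisfies* (11).

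**Proof.** We begin with an elementary inequality. Let $p,p'\ge0$ have positive finite integrals $\rho,\rho'$ with respect to some measure, and let $|y|\le M$. The unit vectors $\chi=\sqrt{p/\rho}$ and $\chi'=\sqrt{p'/\rho'}$ satisfy

$$\Bigl|\int y(\chi^2-\chi'^2)\Bigr|\le2M\|\chi-\chi'\|_2,\qquad\sqrt\rho\,\|\chi-\chi'\|_2\le2\|\sqrt p-\sqrt{p'}\|_2.$$

Hence

$$\rho\,\Bigl|\frac{\int yp}{\rho}-\frac{\int yp'}{\rho'}\Bigr|^2\le16M^2\int\bigl(\sqrt p-\sqrt{p'}\bigr)^2.\tag{19}$$

Apply this conditionally on $X_t$, and recall that the squared Hellinger distance is at most the relative entropy in either order. For $\Pi,\Pi'\ll P_0$, and versions of the regression functions bounded by $M$, we get

$$E_\Pi\bigl|E_\Pi(Y^M_t\mid X_t)-E_{\Pi'}(Y^M_t\mid X_t)\bigr|^2\le16M^2\min\bigl(H_t(\Pi\mid\Pi'),H_t(\Pi'\mid\Pi)\bigr).\tag{20}$$

The same bound holds with the squared Hellinger distance in place of the minimum. All regression functions are chosen jointly measurable in $(t,x)$.

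We also use the following closure property. Suppose that $\Pi_k$ has drift $b_k$, that $\Pi_k\to\Pi$ in total variation, and that $\int_0^T|b_k-b|\,dt\to0$ in $\Pi$-probability. Then $Z-\int b\,dt$ is a Brownian motion under $\Pi$. To see this, pass to the limit in the characteristic function of an increment, multiplied by a bounded function of the past.

*Truncated responses.* Fix $M\ge1$ and put $\Pi_0=P_0$. Let $\Pi_{k+1}$ have drift $\beta(t,\omega,E_{\Pi_k}(Y^M_t\mid X_t))$, and put $\Delta_k(t)=H_t(\Pi_k\mid\Pi_{k+1})$. By Lemma 4 and (20), $\Delta_1$ is bounded and

$$\Delta_k(t)\le16L^2M^2\int_0^t\Delta_{k-1}(s)\,ds\qquad(k\ge2).$$

So $\sum_k\sqrt{\Delta_k(T)}<\infty$, and $\Pi_k$ converges in total variation to a law $P_M$. By the Hellinger form of (20), the regression functions converge in $L_2(dt\times P_M)$. By the closure property, $P_M$ solves (1) with the response $Y^M$. Its drift has linear growth, so $P_M$ is equivalent to $P_0$.

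*Moments.* Let $Z_t^*=\sup_{s\le t}|Z_s|$, which has finite moments of all orders under $P_M$. Conditional expectation is a contraction in $L_p$. So (5) and (6) give, for $p\ge2$,

$$\|Z^*_t\|_p\le C\sqrt p+C\int_0^t\|Z^*_s\|_p\,ds,$$

with $C$ independent of $M$ and $p$. Hence $\|Y_t\|_p\le C\sqrt p$. Thus (11), and with it (12), holds for the laws $P_M$ with constants that do not depend on the truncation level.

*Removing the truncation.* Let $1\le M\le\min(M',M'')$, where $M''$ is finite and $M'$ may be infinite, with $Y^\infty=Y$. Split both responses at level $M$, and use (20) and the case $n=1$ of (12). For every $Q\ll P_0$ under which $Y^{M'}_t$ is integrable,

$$E_Q\bigl|E_Q(Y^{M'}_t\mid X_t)-E_{P_{M''}}(Y_t^{M''}\mid X_t)\bigr|^2\le C\bigl(M^2H_t(Q\mid P_{M''})+e^{-cM^2}\bigr).\tag{21}$$

Take $Q=P_{M'}$, and let $x(t)$ be $L^2$ times the integral of the left side over $[0,t]$. This is finite, and it bounds $H_t(P_{M'}\mid P_{M''})$ by Lemma 4. By Lemma 5,

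$$H(P_{M'}\mid P_{M''})\to0\qquad\text{as }M',M''\to\infty.$$

So $P_M$ converges in total variation to a law $P$, which satisfies (11). By the lower semicontinuity of entropy, both $H(P\mid P_M)$ and $H(P_M\mid P)$ tend to zero. In particular, $P$ is equivalent to $P_0$. By (21) with $Q=P$ and $M'=\infty$, the regression functions converge in $L_2(dt\times P)$. The closure property shows that $P$ is a solution.

If $Q$ is any solution, the same argument applies with $M'=\infty$; here $x(T)$ is finite by the definition of a solution. It gives $H(Q\mid P_{M''})\to0$, so that $Q=P$. □

## 5. Appendix: Proof of the corollary

By Theorem 2, it suffices to bound $R_n+V_n$. Under $P$, the drift $b$ is bounded by a constant $\Lambda$, and $U_t=\xi+Z_t$ is sub-Gaussian uniformly in $t$. Taking $z=C\sqrt{\log n}$ in (18) gives

$$V_n\le C(\log n)^{d/2}/(nh^d).$$

It remains to bound the second term of (17). Let $K$ vanish outside the ball of radius $r'\ge r$, and let $p_t$ be the density of $U_t$ for $t>0$. Put

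$$\eta_t=\sup_{|z|\le r'h}\int\bigl(\sqrt{p_t(u+z)}-\sqrt{p_t(u)}\bigr)^2du.$$

We first show that

$$\int_0^T\eta_t\,dt\le Ch^2\log(1/h).\tag{22}$$

Let $\varphi$ be the centered normal density whose covariance is $h^2$ times the identity. Put $\bar p_t(u)=E\varphi(u-U_t)$ and $\mathcal I_t=\int|\nabla\bar p_t|^2/\bar p_t$. By Itô's formula,

$$\partial_t\bar p_t=\tfrac12\Delta\bar p_t-\operatorname{div}E\bigl(b_t\varphi(\cdot-U_t)\bigr).$$

The last expectation is bounded in norm by $\Lambda\bar p_t$. The usual entropy computation, which is justified by the Gaussian smoothing, gives

$$\frac d{dt}\int\bar p_t\log\bar p_t\le-\tfrac12\mathcal I_t+\Lambda\sqrt{\mathcal I_t}\le-\tfrac14\mathcal I_t+\Lambda^2.$$

We have $\bar p_0\le h^{-\ell}$. Also $\int\bar p_T\log\bar p_T\ge-C$, since second moments are bounded. Hence $\int_0^T\mathcal I_t\,dt\le C\log(1/h)$.

For $t\ge h^2$, switching off the drift on $[t-h^2,t]$ changes $p_t$ into $\bar p_{t-h^2}$. By Lemma 4, the squared Hellinger distance between these two densities is at most $\Lambda^2h^2$. A translation by $z$ moves $\sqrt{\bar p_s}$ by at most $|z|\sqrt{\mathcal I_s}/2$ in $L_2$. Thus $\eta_t\le Ch^2(1+\mathcal I_{t-h^2})$ for $t\ge h^2$. Since $\eta_t\le2$ always, (22) follows.

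Now fix $t$ and drop it from the notation. Let $f$ be the density of $X$, and let $\bar f(x)$ be its average over $x+S_{rh}$. Call $x$ *bad* if $f(x)>4\bar f(x)$. At a bad point, the average of $(\sqrt{f(x)}-\sqrt{f(x+z)})^2$ over $z\in S_{rh}$ is at least $f(x)/4$. Hence $P(X\text{ is bad})\le4\eta_t$.

If $x$ is not bad and $f(x)>0$, then $\theta=P(X\in x+S_{rh})\ge ch^df(x)$. For a binomial $(n-2,\theta)$ variable $N$, we have $E(1+N)^{-1}\le1/((n-1)\theta)$. So

$$(n-1)E(w_{12}\mid X^1=x,X^2=x')\le\frac{C\,I_{[|x-x'|\le r'h]}}{h^df(x)}.$$

Therefore

$$E\sum_jw_{1j}|m(X^j)-m(X^1)|^2\le C\eta_t+\frac C{h^d}\iint_{|x-x'|\le r'h,\ f(x)>0}f(x')|m(x)-m(x')|^2\,dx\,dx'.$$

Apply (19) to the sections $p_t(x',\cdot)$ and $p_t(x,\cdot)$, and use the Lipschitz property of $y$. The right side is then at most $C(\eta_t+h^2)$. Integrating in $t$ and using (22) completes the proof. □

## 6. Appendix: Proof of Theorem 3

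In the example, the sampling error within a rare group of particles is amplified and then passed on to larger and larger groups.

Let $q=\ell=1$, and let $\xi$ be a positive integer with

$$P(\xi\ge k)=\pi_k=2^{2-2^k},\qquad k\ge1.$$

Divide $(0,T]$ into *stages* $\dots,3,2,1$, in this order in time, where stage $k$ has length proportional to $k^{-2}$. Divide stage $k$ into $2^{k+4}$ equal *steps* of length $\tau_k$, and put $a_k=8/\sqrt{\tau_k}$. Fix a unit vector $e\in R^d$. During a step of stage $k$, let

$$X_t=e\,I_{[\xi\ge k]},\qquad Y_t=a_kI_{[\xi\ge k]}\,\sigma,\qquad\beta(t,\omega,y)=y,$$

where $\sigma$ is the sign of the increment of $Z$ over the preceding step.

Then $|Y_t|\le A(\xi)=a_\xi$. Since $a_k=Ck2^{k/2}$, we have $E\exp(A(\xi)^\alpha)<\infty$ for $\alpha<2$. The law $P_0$ is a solution, with $m=0$.

Let $h$ be so small that $K(\pm e/h)=0$. Let group $k$ consist of the $n_k$ particles with $\xi^i\ge k$. During a step of stage $k$, its members have drift $a_ks$, where $s$ is the average of their preceding signs. The other particles have drift zero. Given the past, the new signs are independent. Their mean is zero outside the group, and inside the group it is

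$$g(s)=2\Phi(8s)-1,$$

where $\Phi$ is the standard normal distribution function. The function $g$ is odd and increasing, it is concave on $[0,1]$, and $g(1/8)>1/2$. If $|s|\ge\theta$ and $0<\theta\le1/8$, then $|g(s)|\ge4\theta$. By Chebyshev's inequality, the next average $s'$ within the stage satisfies

$$Q_n\bigl(|s'|<2\theta\mid\text{past}\bigr)\le\frac1{4n_k\theta^2}.\tag{23}$$

Let $k^*$ be the largest $k$ with $2^k\le\frac14\log_2n$. Then $\pi_k\ge n^{-1/4}$ for $k\le k^*$. With probability tending to one,

$$n\pi_k/2\le n_k\le2n\pi_k\qquad\text{for all }k\le k^*.$$

Condition on initial data with this property. Stages $k^*,\dots,1$ contain $O(\log n)$ steps in all.

In the second step of stage $k^*$, $s$ is an average of $n_{k^*}$ conditionally independent, identically distributed signs. By comparison with symmetric signs and the central limit theorem, $|s|\ge4/\sqrt{n_{k^*}}$ with probability at least a constant $c_1>0$, for all large $n$.

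Starting from this threshold, apply (23) repeatedly, each time replacing $\theta$ by $\min(2\theta,1/8)$. The failure probabilities add up to at most

$$\frac1{64}\sum_{l\ge0}4^{-l}+O(n^{-3/4}\log n)=\frac1{48}+o(1).$$

Stage $k^*$ has more than $2\log_2n$ steps. So, barring failure, $|s|\ge1/8$ in its last step.

Suppose that $k<k^*$ and that $|s|\ge1/8$ in the last step of stage $k+1$. The first average of stage $k$ then has conditional variance at most $1/n_k$, and conditional mean of absolute value at least

$$\frac{n_{k+1}}{2n_k}\ge2^{-2^k-3}.$$

Its absolute value is therefore at least $\theta=2^{-2^k-4}$, except with probability at most $1/(n_k\theta^2)=O(n^{-1/2})$. By (23), the threshold returns to $1/8$ within $2^k+1$ steps and stays there, with failure probability $O(n^{-1/2})$ per step.

We conclude that, for large $n$, the average $s$ used in the last step of stage 1 satisfies

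$$Q_n(|s|\ge1/8)\ge c_1/2.$$

In that step all particles have $X^i_t=e$, and $m_n(t,e)=a_1s$. By uniqueness in law, $Q_n$ is invariant under changing the signs of all the paths $Z^i$, so $s$ is symmetric. For any deterministic function $m$, it follows that $J_n\ge\tau_1a_1^2/64=1$ with probability at least $c_1/4$. So the conclusions of (A) and (B) fail.

Finally, let $\sigma^1,\sigma^2$ be the signs of the last increments of the first two particles. Then

$$E_{Q_n}\sigma^1=0,\qquad E_{Q_n}\sigma^1\sigma^2=E_{Q_n}g(s)^2\ge c_1/8.$$

Hence the law of $(\omega^1,\omega^2)$ does not converge in total variation to any product law. The conclusion of (D) fails, and with it that of (C). □
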